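# Convergence of Tabu Search with a Variable Length of the Tabu List

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tabu Search with a full neighborhood and only short-term memory is studied. At step $t$ the algorithm forbids the $l_t$ most recently used different moves and makes the best remaining one. Ties are broken by a fixed order of the solutions. It is assumed that there are $N$ self-inverse moves leading to different neighbors, and that any two solutions are joined by pairwise different moves. This holds for flips on the boolean cube and for swaps in permutations.

It is shown that varying $l_t$ is by itself enough for convergence. If the lengths are drawn independently and the values $0$, $N-2$, $N-1$ have positive probability, then almost surely every solution is visited, whatever the objective function. For single flips in dimension $n$, one explicit deterministic sequence of $O(n^2 2^n)$ lengths does the same. For the one-flip and two-flip neighborhoods and large $n$, lengths drawn uniformly from an interval guarantee that every solution is visited only if the interval is $[0,N-1]$. Finally, for single flips and large odd $n$, there is an objective function on which every sequence of lengths needs $2^{\Omega(n)}$ steps to reach the optimum.

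## 1. Introduction

Tabu Search, introduced by F. Glover [4], uses memory rather than random moves to leave local optima. In its basic form it inspects the whole neighborhood and makes the best move that has not been used recently. The convergence theorems that we know add something substantial to this scheme. Faigle and Kern [3] use random generation and acceptance of moves. Kochetov and Goncharov [8] randomize the neighborhood, so that every unforbidden move has positive probability. Hanafi [6] and Glover and Hanafi [5] obtain deterministic convergence from records of the visited solutions, which may be exponentially many.

For the basic scheme, Kochetov and Goncharov give an example where it misses the optimum for arbitrarily long tabu lists. The usual remedy is to change the length of the list during the search, at random [9] or adaptively [2]. Watson, Whitley and Howe [10] observe convergence of such an algorithm in job-shop experiments. They suggest that a guarantee for general parameter settings would probably require allowing an arbitrary move at any step. It is therefore natural to ask whether control of the length alone can force convergence, although the algorithm always prefers the best admissible neighbor.

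In this paper we show that it can, for every objective function and every neighborhood satisfying conditions A1–A3 below. The length is allowed to change at each step. Section 3 proves convergence for random lengths. Section 4 treats common variants and shows, for two flip neighborhoods, that both length zero and nearly maximal lengths are indispensable. Section 5 removes all randomness for flip neighborhoods: a single sequence of lengths works for all objective functions. Section 6 shows, for single flips and large odd dimension, that exponential time is unavoidable even when the lengths are chosen with full knowledge of the function. These are worst-case results, and we do not propose the resulting sequences as practical heuristics.

## 2. Tabu Search with Variable List Length

We minimize a function $F$ on a finite set $X$. The neighborhood is given by a set $M$ of $N\ge3$ moves, and $xm$ denotes the result of applying the move $m$ to $x$. We assume the following.

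- **A1.** $(xm)m=x$ for all $x$ and $m$.
- **A2.** The points $xm$, $m\in M$, differ from each other and from $x$.
- **A3.** Any point can be reached from any other by pairwise different moves.

On the boolean cube $B^n$ these conditions hold for the set $M_1$ of single flips, with $N=n$. They also hold for the set $M_2$ of flips of one or two coordinates studied in [8], with $N=n(n+1)/2$. For permutations they hold for swaps of two positions and for reversals of segments; selection sort gives A3.

We fix a linear order on $X$, for example the lexicographic one. We say that $x$ is *better* than $y$ if $F(x)<F(y)$, or if $F(x)=F(y)$ and $x$ comes first. The memory is a list $\varphi$ which contains each move made so far exactly once. It is sorted by the time of last use, oldest first. The Variable-length Tabu Search (VTS) algorithm is the following.

**VTS algorithm**

1. Take $x_0\in X$ and put $F^*:=F(x_0)$, $\varphi:=\emptyset$.
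2. For $t=0,1,2,\dots$ do
   - 2.1. Choose $l_t\in\{0,\dots,N-1\}$. Forbid the last $l_t$ entries of $\varphi$, or all entries if there are fewer.
   - 2.2. Find the unforbidden move $m$ with the best point $x_tm$, and put $x_{t+1}:=x_tm$.
   - 2.3. Place $m$ at the end of $\varphi$ and put $F^*:=\min\{F^*,F(x_{t+1})\}$.

A sequence of lengths is called a *schedule*. A step is *greedy* if $l_t=0$ and *forced* if $l_t=N-1$. After $N$ forced steps the list is *complete*, that is, it contains all moves. From then on the admissible moves are the first $N-l_t$ entries, and a forced step makes the first move of the list regardless of $F$.

Let $\Omega$ be the set of pairs $(x,\varphi)$ with a complete list. By $D_l$ we denote the *double step* which consists of a step with length $l$ followed by a greedy step.

## 3. Markov Chains

Call a point an *anchor* if it is the best neighbor of each of its neighbors. The best point $x_{opt}$ of $X$ is an anchor. The idea of the proof is to use an anchor to write an arbitrary route into the list, and then to follow this route by forced steps.

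**Lemma 1.** *From any state in $\Omega$, the algorithm is at an anchor after $N|X|$ double steps $D_{N-1}$.*

**Proof.** Such a double step goes from $x$ to $xm$, and then to the best neighbor of $xm$. By A1, it ends at $x$ or at a better point. If it ends at $x$, then both moves equal $m$ by A2, so the list is rotated by one place.

Split the double steps into $|X|$ groups of $N$. There are fewer than $|X|$ improvements, so some group has none. In this group all $N$ moves are tried and each time the algorithm returns. Hence the current point is an anchor. Every later double step returns to it. ∎

At an anchor $x$ we name the moves by their *ranks* $1,\dots,N$, where rank 1 gives the best point $xm$. The double step $D_l$ returns to $x$ and transfers the best of the first $N-l$ entries to the end of the list. In particular, $D_{N-1}$ is a rotation.

**Lemma 2.** *Let the algorithm be at an anchor with a complete list, and let $\pi$ be any ordering of the ranks.*

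1. *There is a sequence of at most $2N^2$ double steps, depending only on $\pi$, after which the list equals $\pi$.*
2. *The list $\pi$ can also be obtained by the double steps $D_{N-1}$ and $D_{N-2}$ alone.*

**Proof.** Let $E_i$ denote the sequence $D_0,D_1,\dots,D_{i-1}$. It places the ranks $1,\dots,i$ at the end of the list in this order, and keeps the order of the other ranks. We first apply $E_N$. The list becomes $(1,\dots,N)$, so from now on it is known independently of $F$.

For $i=N-1,\dots,1$ we proceed as follows. Suppose the cyclic order of $\{i+1,\dots,N\}$ in the list agrees with $\pi$. Let $j$ be the cyclic successor of $i$ when $\pi$ is restricted to $\{i,\dots,N\}$. Rotate until $j$ is first and apply $E_i$. Now $i$ is last and $j$ is still first, so the cyclic order of $\{i,\dots,N\}$ agrees with $\pi$.

After the stage $i=1$, further rotations give $\pi$. We have used at most $N(N+1)/2+N(N-1)\le2N^2$ double steps.

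For the second statement it suffices to imitate any $D_l$. Suppose entry number $k$ is better than entry number $k-1$. Then $k-2$ rotations, one $D_{N-2}$ and $N-k+1$ further rotations exchange these two entries and change nothing else. The entry selected by $D_l$ is better than all entries before it. So we can bring it to the front by such exchanges and then rotate once. ∎

**Theorem 3.** *Assume A1–A3. For every $F$, every current state and every $y\in X$, some finite schedule with lengths in $\{0,N-2,N-1\}$ brings the VTS algorithm to $y$. Every state $(x_{opt},\varphi)\in\Omega$ can be reached in the same way.*

**Proof.** Complete the list by forced steps and reach an anchor $x$ by Lemma 1. By A3, some pairwise different moves $m_1,\dots,m_k$ lead from $x$ to $y$. By Lemma 2, we may arrange that the list begins with $m_1,\dots,m_k$. Then $k$ forced steps lead to $y$. If $y=x_{opt}$, we are at an anchor again, and Lemma 2 gives any list. ∎

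**Corollary 4.** *Assume A1–A3. Suppose that at every step each of the lengths $0$, $N-2$, $N-1$ has conditional probability at least $\varepsilon>0$ given the past. Then for every $F$ and $x_0$:*

1. *with probability 1, every point of $X$ is visited infinitely often;*
2. *$\Pr\{F^*>\min F \text{ after } t \text{ steps}\}\le bc^t$ for some $b>0$ and $c<1$ that depend on the instance and on $\varepsilon$;*
3. *if the lengths are independent and identically distributed, the Markov chain on $\Omega$ has a unique stationary distribution, and it gives positive probability to every point of $X$.*

**Proof.** There are finitely many states, so the schedules of Theorem 3 can be chosen no longer than some $T$. Whatever the past, a block of $T$ steps visits a given point with probability at least $\varepsilon^T$. This proves the first two statements.

By Theorem 3, every closed class of the chain contains all states $(x_{opt},\varphi)$, so there is only one such class. By the same theorem, it contains a state $(y,\varphi)$ for each $y$. ∎

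## 4. Variants of the Algorithm

We first check that statements 1 and 2 of Corollary 4 survive three common modifications.

*Aspiration.* Suppose a forbidden move is admitted whenever it gives a value below $F^*$. A run of a schedule from Theorem 3 then either reaches $y$ or improves $F^*$. There are fewer than $|X|$ improvements, so both statements remain true.

*Random ties.* If ties are broken uniformly at random, each step agrees with a given linear order with probability at least $1/N$. It suffices to replace $\varepsilon$ by $\varepsilon/N$.

*Counting steps instead of different moves.* In [8] the moves of the last $l_t$ steps are forbidden, and the algorithm stays in place if no move is admissible. Both statements hold for this rule if each of the lengths $0,\dots,N$ has conditional probability at least $\varepsilon$.

To see this, first make $N$ steps with length $N-1$; they use all $N$ moves. Now take a schedule from the proof of Theorem 3. A forced step is a bijection of $\Omega$, so some number $R\ge N$ of forced steps acts as the identity. Insert $R$ forced steps before each double step. Then any window of $N$ consecutive steps contains at most one greedy step. Every other step makes a move that is new to the window, unless the window already has $N-1$ different moves. So each window has at least $N-1$ different moves. Therefore every tabu set required by the schedule consists of the moves of the last $l'$ steps for some $l'\le N$.

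We return to the VTS algorithm of Section 2 and ask whether the range of lengths can be reduced.

**Theorem 5.** *Let $X=B^n$, let $M$ be $M_1$ or $M_2$, and let $n$ be sufficiently large.*

1. *For some $F$ and $x_0$, no schedule with all $l_t\ge1$ reaches the optimum.*
2. *For some $F$ and $x_0$, no schedule with all $l_t\le N-3$ (for $M_1$), or all $l_t\le N-7$ (for $M_2$), reaches the optimum.*
3. *Let the lengths be independent and uniform on $\{a,\dots,b\}$. The algorithm almost surely visits every point, for every $F$ and $x_0$, if and only if $a=0$ and $b=N-1$.*

**Proof.** *Statement 1.* Fix a cyclic order of the moves and apply them repeatedly. We obtain a closed walk of length $P$, where $P=N$ if all moves together give the identity and $P=2N$ otherwise. Suppose that this walk is an induced cycle $C$ of the neighborhood graph. Since $2N(N+1)<2^n$, some point $z$ is neither on $C$ nor adjacent to it. Put $F(z)=-1$, $F=0$ on $C$, and $F=1$ elsewhere.

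Start on $C$. The first step selects a direction along $C$. At each later step the backward move is forbidden. The forward move is unused or is first in a complete list, so it is admissible. Hence the algorithm never leaves $C$.

For $M_1$ the natural order gives an induced cycle. For $M_2$ we identify the moves with the edges of the complete graph on $\{0,\dots,n\}$, where $\{0,i\}$ flips only coordinate $i$. Let $\partial E$ be the set of vertices of odd degree in an edge set $E$. The moves of $E$ together give the identity or a single move exactly when $|\partial E|\le2$. Also, $P=N$ for even $n$ and $P=2N$ for odd $n$. So we need a cyclic order with $|\partial E|\ge4$ for every set $E$ of consecutive edges with $2\le|E|\le P/2$.

Put $K=\lfloor n/8\rfloor$. We begin with a cyclic order in which any $K$ consecutive edges are disjoint; orders of this kind are known [1]. Split the complete graph into matchings of size $\lfloor(n+1)/2\rfloor\ge4K$ and arrange them cyclically. Choose the last $K$ edges of each matching arbitrarily. They meet at most $2K$ edges of the next matching. So the first $K$ edges of that matching can be chosen disjoint from them and outside its own last $K$ edges.

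Now put $w=\lfloor K/4\rfloor$. Give edge number $i$ an independent key, uniform on the arc $[i,i+w]$ of a circle of length $N$, and sort the edges by their keys. A set $E$ of consecutive edges corresponds to the arc between the keys of its first and last edges. There are three cases.

- The arc has length at most $2w$. Then $E$ lies among $3w+1\le K$ consecutive edges of the initial order. So $|\partial E|=2|E|\ge4$.
- The complementary arc has length at most $2w$. Then $E$ misses at most $K$ edges. For even $n$ this contradicts $|E|\le N/2$. For odd $n$ it gives $|\partial E|\ge n+1-2K\ge4$.
- Both arcs are longer than $2w$. Condition on the two end keys, and let $\alpha$ be the first one. At least $w/3-3$ other edges have numbers in $[\alpha-2w/3,\alpha-w/3]$. They belong to $E$ independently, with probabilities in $[1/3,2/3]$. They are disjoint, so different subsets of them give different sets $\partial E$. Hence $\Pr\{|\partial E|\le2\}\le(N+1)(2/3)^{w/3-3}$.

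The last bound, summed over at most $N^2$ pairs of end edges, tends to zero. So the required order exists.

*Statement 2.* Fix $z$. Put $F(z)=-1$, $F=1$ on the neighbors of $z$, and $F=0$ elsewhere. A point of value 0 has at most two neighbors of value 1 for $M_1$, and at most six for $M_2$. At least three, respectively seven, moves are admissible. So a search started at value 0 keeps this value forever.

*Statement 3.* Sufficiency is Corollary 4. The condition $a=0$ is necessary by statement 1. If $b\le N-2$, at least two moves are always admissible, so the algorithm never enters the worst point of $X$. ∎

Aspiration does not help in the examples for statements 1 and 2, since no inspected point improves $F^*$.

## 5. A Universal Schedule

For flip neighborhoods, neither randomness nor feedback is needed to choose the lengths.

**Theorem 6.** *Let $X=B^n$.*

1. *For $M_1$ there is an explicit schedule of $O(n^2 2^n)$ steps, depending only on $n$, under which the VTS algorithm visits all of $B^n$ for every $F$ and $x_0$.*
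2. *Let $M\supseteq M_1$ consist of $N$ moves, each flipping a fixed nonempty set of coordinates. Then there is such a schedule of $O(N^3 2^n\log N)$ steps, depending only on $M$.*

**Proof.** Begin with $N$ forced steps and $N2^n$ double steps $D_{N-1}$. By Lemma 1 the algorithm is at an anchor $x$. Let $\mathcal S$ be a family of sets of ranks. For each $S\in\mathcal S$, use Lemma 2(1) to put the ranks of $S$ at the front of the list, and then make $2N$ forced steps.

These steps apply each move twice, so they return to $x$. On the way they visit $x+\sum_{m\in S}m$, where addition is modulo 2. The schedule depends only on $n$, $N$ and $\mathcal S$, and has $O(N2^n+N^2|\mathcal S|)$ steps.

For $M_1$ let $\mathcal S$ consist of all $2^n$ sets of ranks. However the coordinates are ranked, every point is visited.

In the general case let $\mathcal S$ consist of $K$ independent uniformly random sets. For a fixed ranking of the moves, the sum over a random set is uniform on $B^n$. So the probability that some vector is missed under some ranking is at most $N!\,2^n(1-2^{-n})^K$. This is less than 1 for a suitable $K=O(2^nN\log N)$. ∎

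The first schedule can be generated with memory polynomial in $n$. It gives a deterministic, finitely convergent Tabu Search whose choice of moves uses no record of visited solutions. Its number of steps is within a factor $O(n^2)$ of complete enumeration.

## 6. An Exponential Lower Bound

From an anchor, a suitable schedule reaches the optimum in $O(N^2)$ steps. One might therefore hope that every instance has some short schedule, even if it is hard to find. This is false.

**Theorem 7.** *There is $c>0$ with the following property. For every sufficiently large odd $n$ there are a function $F$ on $B^n$ and a point $x_0$ such that, with the moves $M_1$, no schedule brings the VTS algorithm to the optimum within $2^{cn}$ steps.*

The construction is in the spirit of long path functions [7]. A single path is not enough here, because forced steps can leave it. We build an exponentially long chain of cycles of forced steps, such that the only exit from each cycle leads to the next one. We work in the lattice $\mathbb Z^n$ and then reduce modulo 2. We write $e_a$ for the unit vectors and $\mathbf 1$ for their sum.

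**The chain of cycles.** Call $d=\lfloor n/5\rfloor$ coordinates *fast* and the other $\mu=n-d$ coordinates *slow*. For each fast $a$ choose $\omega_a\in[1,1.1]$ and $\xi_a\in[0,1)$ uniformly and independently. Coordinate $a$ gives a *signal* at each real time $\tau$ with $\omega_a\tau+\xi_a\in\mathbb Z$. Almost surely the $\omega_a$ are different and no two signals coincide. We say that $a$ is *faster* than $b$ if $a$ is fast and $b$ is slow, or if both are fast and $\omega_a>\omega_b$.

A time interval of length 2 contains at most $3d<\mu-2$ signals. Therefore:

> (1) Any $\mu-2$ consecutive signals span more than two units of time, and so include every fast coordinate.

Define a word $(a_t)_{t\in\mathbb Z}$ as follows. The odd positions list the fast coordinates in the order of their signals, with $a_1$ the first after time 0. The even positions list the slow coordinates in a fixed cyclic order. Let $\tau(t)$ be the time of the signal at position $t$ or $t-1$. Put $Y(0)=0$ and $Y(t)=Y(t-1)+e_{a_t}$. Then $Y_a(t)=\lfloor\omega_a\tau(t)+\xi_a\rfloor$ for fast $a$.

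Fix $i\ge0$, and let $(o_1,\dots,o_n)$ list the coordinates by their last occurrence up to position $2i$, oldest first. By (1), $o_1=a_{2i+2}$ and $o_2$ are slow, and so is $o_n=a_{2i}$. Hence $s=a_{2i+1}$ equals $o_k$ for some $3\le k\le n-1$. A fast coordinate among $o_1,\dots,o_{k-1}$ gives no signal between two consecutive signals of $s$. Thus $s$ is faster than each of $o_1,\dots,o_{k-1}$.

Let $\Gamma_i=\{P_j\mid j\in\mathbb Z\}$ be the lattice path given by
$$P_0=Y(2i),\qquad P_j=P_{j-1}+e_{o_j}\ \ (1\le j\le n),\qquad P_{j+n}=P_j+\mathbf 1 .$$
Put $Q_j=P_j+e_s$ for $0\le j\le k-1$, so that $Q_{k-1}=P_k$. The symbols $o_j,s,k,P_j,Q_j$ always refer to the current $i$.

The next list is $(o_2,\dots,o_{k-1},o_{k+1},\dots,o_n,s,o_1)$, and $Y(2i+2)=Q_1$. So $\Gamma_{i+1}$ arises from $\Gamma_i$ by replacing $P_1,\dots,P_{k-1}$ with $Q_0,\dots,Q_{k-2}$ in every period. Put $W_i=\Gamma_0\cup\dots\cup\Gamma_i$.

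For $a\ne b$, the difference $Z_a-Z_b$ takes two consecutive values on $\Gamma_i$. When we pass to $\Gamma_{i+1}$, both values of $Z_s-Z_{o_r}$ grow by one for each $r<k$. No other pair of coordinates is affected. Therefore:

> (2) If $a$ is faster than $b$, the two values of $Z_a-Z_b$ on $\Gamma_i$ do not decrease with $i$. If both coordinates are slow, these values do not change.

**Lemma 8.** *For every $i\ge0$:*

1. *For $0\le j\le k-2$, the point $Q_j$ is not in $W_i$. Its only lattice neighbors in $W_i$ are $P_j$ and, if $j=k-2$, also $P_k$.*
2. *For $2\le r<k$, the points $P_0\pm e_{o_r}$ lie on no path $\Gamma_h$, $h\ge0$.*

**Proof.** By (2), for each $r<k$ the maximum of $Z_s-Z_{o_r}$ on $W_i$ is its value at $P_0$. At $Q_j$ this maximum is exceeded for all $r$ with $j<r<k$. A unit step which repairs all these violations is either $-e_s$, or $+e_{o_{k-1}}$ in the case $j=k-2$. This proves the first statement.

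At $P_0+e_{o_r}$, the difference $Z_{o_r}-Z_{o_1}$ is larger than anywhere on $\Gamma_i$, and $Z_s-Z_{o_r}$ is smaller than anywhere on $\Gamma_{i+1}$. By (2), the first fact excludes $h\le i$ and the second excludes $h>i$.

At $P_0-e_{o_r}$, the difference $Z_{o_r}-Z_{o_n}$ is smaller than anywhere on $\Gamma_i$. This excludes $h\ge i$. If $i\ge1$, then $P_0$ is the point $Q_1$ of the previous stage. By the first statement, $P_0-e_a\in W_{i-1}$ only for $a=a_{2i-1}=o_{n-1}$. Since $r<n-1$, this excludes $h<i$. ∎

The next lemma shows that reduction modulo 2 creates no shortcuts.

**Lemma 9.** *Let $c>0$ be small, $n$ large, and $L=\lfloor2^{cn}\rfloor$. The parameters $\omega_a,\xi_a$ can be chosen with the following property. If $Z,Z'\in W_L$ and $Z-Z'$ has at most one odd entry, then $Z-Z'$ is an even multiple of $\mathbf 1$, possibly plus or minus a unit vector.*

**Proof.** Let $T=2i$ and $T-2\mu\le t\le T$. The coordinatewise maximum of $Y(t)$ and $Y(T)-\mathbf 1$ is obtained from $Y(T)$ by subtracting 1 in the coordinates that occur at positions $t+1,\dots,T$. These coordinates form a final segment of the list, and every final segment arises in this way. So every point of $W_L$ has the form
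$$Z=\max\{Y(t),\,Y(T)-\mathbf 1\}+q\mathbf 1,\qquad q\in\mathbb Z,\quad 0\le T\le 2L .$$
A slow coordinate occurs at most once at these positions, so the slow entries of $Z$ are those of $Y(t+2\mu q)$. With $u=\tau(t)$ and $U=\tau(T)$, the fast entries are
$$Z_a=\lfloor g(\omega_a)+\xi_a\rfloor,\qquad g(\omega)=\max\{\omega u,\ \omega U-1\}+q .$$
We use primes for the data of $Z'$ and put $\delta=g-g'$.

*Choice of the parameters.* Each of $u,U,u',U'$ is the time of a signal. This signal is specified by a coordinate $a$ and an integer value of $\omega_a\tau+\xi_a$ in $[-\mu,L]$. So there are at most $2(d(L+\mu+1))^4$ ways to specify the four signals and the parity of $q-q'$.

Fix one specification and condition on the parameters of the at most four coordinates involved. This determines $\delta$ modulo 2. For each other fast coordinate, given $\omega_a$, the entry $Z_a-Z'_a$ is odd with probability $\operatorname{dist}(\delta(\omega_a),2\mathbb Z)$.

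Call the specification *mixing* if the average of this distance over $[1,1.1]$ is at least $\gamma=1/3600$. By independence, a mixing specification gives at most one odd fast entry with probability at most $d(1-\gamma)^{d-5}$. For small $c$, the sum of these bounds over all specifications tends to zero. We fix the parameters so that every mixing specification gives at least two odd entries.

*Verification.* Suppose $Z-Z'$ has at most one odd entry. Then its specification is not mixing.

Let $\rho$ be the signed number of slow letters between the positions $t+2\mu q$ and $t'+2\mu q'$. The number of odd slow entries of $Z-Z'$ equals $\operatorname{dist}(\rho,2\mu\mathbb Z)$. Adding $2\cdot\mathbf 1$ to $Z'$ changes $\rho$ by $2\mu$, so we may assume $|\rho|\le1$. Then the slow entries of $Z-Z'$ lie in $\{0,\pm1\}$, and
$$|t+2\mu q-t'-2\mu q'|\le3 .\tag{3}$$
It remains to show that $|\delta|<1$ on $[1,1.1]$. Then all entries lie in $\{0,\pm1\}$, and at most one of them is nonzero.

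Each of $g,g'$ has at most one breakpoint in $[1,1.1]$, and there its slope changes by $1/\omega\le1$. So on some subinterval of length at least $1/30$ we have
$$\delta(\omega)=(v-v')\omega+\beta,\qquad \beta=q-q'-\eta+\eta'\in\mathbb Z .$$
Here $(v,\eta)$ is $(u,0)$ or $(U,1)$, and similarly for $(v',\eta')$.

The average of $\operatorname{dist}(\cdot,2\mathbb Z)$ over an interval of length at least $1/300$ is at least $1/1200$. Hence $|v-v'|\ge0.1$ would make the specification mixing. So $|v-v'|<0.1$, and on all of $[1,1.1]$ we have
$$|\delta-\beta|\le0.11+0.2<1/2 .$$
An odd $\beta$ would also make the specification mixing. If $\beta=0$, we are done.

Otherwise, by symmetry, let $\beta\le-2$. Then $q'-q\ge1+\eta'$, and (3) gives $t'+2\mu\eta'\le t+3-2\mu$. Since $T'\le t'+2\mu$, we get $v'\le\tau(t+3-2\mu)$, while $v\ge\tau(t)$. Thus at least $\mu-2$ signals lie between $v'$ and $v$. By (1), $v-v'>2$, a contradiction. ∎

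**Lemma 10.** *For odd $n$ and any $L\ge0$ there is a function $G$ on $W_L$, with $G(Z+\mathbf 1)=G(Z)$, which has the following properties.*

1. *For $i\le L$ and $j\not\equiv0\pmod n$, the unique lowest lattice neighbor of $P_j$ in $W_L$ is $P_{j+1}$.*
2. *For $i<L$, the unique lowest lattice neighbor of $P_0$ in $W_L$ is $Q_0$.*

**Proof.** We use induction on $L$. On $\Gamma_0$ let $G(P_j)$ strictly decrease along the sequence of residues $1,3,\dots,n,2,4,\dots,n-1$. Since $n$ is odd, $G(P_{j+1})<G(P_{j-1})$ for all $j\not\equiv0$.

Suppose $G$ is defined on $W_i$. Let $\epsilon>0$ be less than every positive difference of its values. Take $G(Q_0)$ below all existing values, put
$$G(Q_j)=G(P_{j+1})+\epsilon\qquad(1\le j\le k-2),$$
and extend periodically. The new points lie on one monotone lattice path, so only consecutive ones are adjacent to each other. By Lemma 8(1), only the following points need to be checked.

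- The point $P_0$ now has the lowest neighbor $Q_0$. It had no earlier requirement, since it lies on no earlier path.
- For $1\le j\le k-2$, the new neighbor $Q_j$ of $P_j$ is higher than $P_{j+1}$.
- The new neighbor $Q_{k-2}$ of $P_k$ is higher than $P_{k-1}$, and hence higher than $P_{k+1}$.
- The neighbors of $Q_0$ are $P_0$ and $Q_1$, and $G(Q_1)=G(P_2)+\epsilon<G(P_0)$.
- For $2\le j\le k-2$, the neighbors $P_j$ and $Q_{j-1}$ of $Q_j$ have values at least $G(P_j)$. The remaining neighbor satisfies $G(Q_{j+1})\le G(P_{j+2})+\epsilon<G(P_j)$.

Nothing is required of $Q_1$ yet, since it is the point $P_0$ of $\Gamma_{i+1}$. ∎

**Proof of Theorem 7.** Take $L$ and the parameters from Lemma 9. Let $V\subseteq B^n$ be the image of $W_L$ modulo 2, and write $\bar Z$ for the image of $Z$. By Lemma 9, the formula $F(\bar Z)=G(Z)$ defines a function on $V$. By the same lemma, every neighbor of $\bar Z$ in $V$ is the image of a lattice neighbor of $Z$ in $W_L$.

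Since $|V|\le2n(L+1)$, for small $c$ some point $z$ is neither in $V$ nor adjacent to it. Make $z$ the unique global minimum. Give all other points outside $V$ a value larger than $\max G$.

Call a state *of level $i$* if, for some $j$, it consists of the point $\bar P_j$ of $\Gamma_i$ and the list $(o_{j+1},\dots,o_{j+n})$, with indices modulo $n$. Consider one step from such a state, with $i<L$ and an arbitrary length.

- If $j\not\equiv0$, the best move is the first entry of the list by Lemma 10(1). It is always admissible, so the next state has level $i$.
- If $j\equiv0$ and $s=o_k$ is forbidden, the admissible moves are among $o_1,\dots,o_{k-1}$. By Lemma 8(2), all of them except $o_1$ leave $V$. So $o_1$ is made, and the next state has level $i$.
- If $j\equiv0$ and $s$ is admissible, it is made by Lemma 10(2). The algorithm arrives at $\bar Q_0$ or its complement, with the list $(o_1,\dots,o_{k-1},o_{k+1},\dots,o_n,s)$. This state has level $i+1$.

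Start at the point $\bar P_1$ of $\Gamma_0$ with the empty list. During the first $n-1$ steps the best move is unused, so every schedule makes the moves $o_2,\dots,o_n$. The only unused move $o_1$ then behaves exactly as the first entry of a complete list, so we have a state of level 0. From there the level grows by at most one per step. Hence $x_0,\dots,x_L\in V$, and none of these points is optimal. ∎

Theorem 7 also holds with aspiration. The first and third cases are unchanged. In the second case, if some forbidden move improves $F^*$, then so does the best move $s$, and it is the one made.

## 7. Further Research Directions

Theorem 5 determines exactly the intervals of lengths for which every point is visited. If we ask only for the optimum, the upper ends $b=N-2$ for $M_1$ and $N-6\le b\le N-2$ for $M_2$ remain undecided. We also do not know whether the two lengths $0$ and $N-1$ suffice.

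Another direction is the running time for independent random lengths. For single flips and odd $n$, Theorems 6 and 7 show that the best possible control takes $2^{\Theta(n)}$ steps in the worst case. Our argument for random lengths gives only a doubly exponential bound, and it would be interesting to know whether this is the true order.

Finally, our schedules change the length abruptly, and conditions A1–A3 require the same moves to be available everywhere. Slowly changing lengths, and neighborhoods that depend on the current solution, such as the add-drop-swap neighborhood for facility location, are not covered.
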